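# A Short Common Convergence Proof for Two Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Ma, and Yin proved that two conjugate gradient methods, LMYCD1 and LMYCD2, are globally convergent under the strong Wolfe line search, with curvature parameter $\sigma<1$ and $\sigma<1/2$, respectively. We give one short, self-contained proof of both theorems. Each method contributes a single scalar identity, and the rest of the argument is shared. No sign cases, cross-term estimates, or quoted convergence results are needed. For an objective that is bounded below and has a Lipschitz continuous gradient on the initial level set, the proof covers all strong Wolfe parameters $0<\delta<\sigma<1$ for both methods. It also gives $\min_{k\le N}\|g_k\|^2=O(1/\ln N)$ for the gradients $g_k$.

## 1. Introduction

Conjugate gradient methods (CGMs) are a standard tool for large problems of the form

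$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1}$$

where $f$ is continuously differentiable with gradient $g$. With $g_k=g(x_k)$, a CGM sets

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2).\tag{2}$$

We consider step lengths $\alpha_k>0$ that satisfy the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|,\tag{3}$$

with $0<\delta<\sigma<1$. Three classical choices of $\beta_k$ are the Fletcher–Reeves (FR) [1], conjugate descent (CD) [2], and Dai–Yuan (DY) [3] parameters

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm CD}=\frac{\|g_k\|^2}{-g_{k-1}^Td_{k-1}},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})},$$

in which the norm is Euclidean. Liu, Ma, and Yin [4] introduced the modifications

$$\beta_k^{\rm LMYCD1}=\frac{\|g_k\|^2-\beta_k^{\rm CD}|g_k^Td_{k-1}|}{d_{k-1}^T(g_k-g_{k-1})},\qquad \beta_k^{\rm LMYCD2}=\frac{\|g_k\|^2-\beta_k^{\rm CD}|g_k^Td_{k-1}|}{\|g_{k-1}\|^2}.\tag{4}$$

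Their main results [4, Theorems 1 and 2] assume that the initial level set is bounded and that $g$ is Lipschitz continuous in a neighborhood of it. They state that $\liminf_{k\to\infty}\|g_k\|=0$ for LMYCD1 when $\sigma<1$, and for LMYCD2 when $\sigma<1/2$.

The two proofs in [4] are separate. One follows the analysis of the DY method [3], and the other follows Al-Baali's analysis of the FR method [5]. The results can also be deduced from general convergence theorems for parameters dominated by $\beta_k^{\rm DY}$ [6] or by $\beta_k^{\rm FR}$ [7], which leaves the work inside those theorems. Treating FR and DY together, by viewing $\beta_k$ as a quotient of consecutive weights, is an idea of Dai and Yuan [8]. The closest recent result is the weighted criterion of Lucambio Pérez and Prudente [9, Theorem 4.3] for vector optimization.

We keep the idea of weights, and also the classical harmonic sum based on Zoutendijk's estimate [10]. What we shorten is the path from (4) to that sum. One identity per method gives descent and identifies a weight comparable to $-g_k^Td_k$. Pythagoras' theorem then bounds the directions of both methods at once.

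Section 2 derives the two identities, and Section 3 proves convergence. Section 4 compares the argument with earlier ones, and Section 5 concludes.

## 2. Methods and Sufficient Descent Properties

We state the two methods of [4] together, with stopping tolerance zero.

> **Algorithm 1 (LMYCD1 and LMYCD2).**
>
> **Initialization.** Fix $0<\delta<\sigma<1$, a point $x_1$, and one of the two formulas in (4). Put $k=1$.
>
> **Step 1.** Stop if $g_k=0$.
>
> **Step 2.** Form $d_k$ by (2), and choose $\alpha_k>0$ satisfying (3).
>
> **Step 3.** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

Throughout this section, $k$ is an index at which the algorithm has not stopped, so $g_k\ne0$. Define

$$s_k=-g_k^Td_k,\qquad r_k=\frac{g_k^Td_{k-1}}{s_{k-1}}\quad(k\ge 2).$$

Sufficient descent means that $s_k/\|g_k\|^2$ has a positive lower bound. Note that $s_1=\|g_1\|^2>0$. Whenever $s_{k-1}>0$, relations (3) and (2) give

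$$|r_k|\le\sigma<1,\qquad s_k=\|g_k\|^2-r_k\beta_ks_{k-1}.\tag{5}$$

The parameters (4) are then well defined and positive, since they read

$$\beta_k^{\rm LMYCD1}=\frac{(1-|r_k|)\|g_k\|^2}{(1+r_k)s_{k-1}},\qquad \beta_k^{\rm LMYCD2}=\frac{(1-|r_k|)\|g_k\|^2}{\|g_{k-1}\|^2}.\tag{6}$$

**Lemma 1.** *For LMYCD1, $s_k>0$ for $k\ge1$, and $0<\beta_k\le s_k/s_{k-1}$ for $k\ge2$.*

*Proof.* Assume inductively that $s_{k-1}>0$. By (6), $r_k\beta_ks_{k-1}=(1-|r_k|)\|g_k\|^2-\beta_ks_{k-1}$. Substitution in (5) gives

$$s_k=\beta_ks_{k-1}+|r_k|\,\|g_k\|^2\ \ge\ \beta_ks_{k-1}>0.\qquad\square\tag{7}$$

**Lemma 2.** *For LMYCD2, the ratio $c_k=s_k/\|g_k\|^2$ lies in $[2/3,4/3]$ for $k\ge1$.*

*Proof.* We have $c_1=1$. If $c_{k-1}\in[2/3,4/3]$, then (5), (6), and the inequality $t(1-t)\le1/4$ give

$$|c_k-1|=|r_k|(1-|r_k|)\,c_{k-1}\le\frac14\cdot\frac43=\frac13.\qquad\square\tag{8}$$

*Remark 1.* The descent constants of [4] are not needed below, but they follow from the same identities. For LMYCD1, (5) and (7) give

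$$\|g_k\|^2=s_k+r_k\beta_ks_{k-1}\le(1+\sigma)s_k,$$

which is [4, Lemma 1]. For LMYCD2, the equality in (8) gives $|c_k-1|\le\sigma c_{k-1}$. Hence $|c_k-1|\le\sigma/(1-\sigma)$ by induction, which is the two-sided estimate of [4, Lemma 2].

## 3. Convergence Results

We use two assumptions, both implied by those of [4].

**(H1)** $f_*=\inf f>-\infty$.

**(H2)** There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$ in $\Lambda=\{x\mid f(x)\le f(x_1)\}$.

By Lemmas 1 and 2, each $d_k$ is a descent direction, so (3) keeps the iterates in $\Lambda$. Step 2 can always be carried out, because a continuously differentiable function that is bounded below admits a strong Wolfe step along every descent direction [11, Lemma 3.1].

**Theorem 1.** *Assume (H1) and (H2), and run either LMYCD1 or LMYCD2 with the line search (3) and any $0<\delta<\sigma<1$. If $g_1,\dots,g_N$ are nonzero, then*

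$$\min_{1\le k\le N}\|g_k\|^2\le\frac{4L\,(f(x_1)-f_*)}{\delta(1-\sigma)\ln(N+1)}.\tag{9}$$

*Consequently, the method either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Let $\gamma=\min_{k\le N}\|g_k\|$. Put $w_k=s_k$ for LMYCD1 and $w_k=\|g_k\|^2$ for LMYCD2. By the two lemmas and (6),

$$|\beta_k|\le\frac{w_k}{w_{k-1}},\qquad \frac23\le\frac{s_k}{w_k}\le\frac43.\tag{10}$$

Let $2\le k\le N$. The component of $d_k$ along $g_k$ has length $s_k/\|g_k\|$. By (2), its component orthogonal to $g_k$ equals that of $\beta_kd_{k-1}$. Pythagoras' theorem therefore gives

$$\|d_k\|^2\le\beta_k^2\|d_{k-1}\|^2+\frac{s_k^2}{\|g_k\|^2}.\tag{11}$$

Dividing by $w_k^2$ and using (10), we see that $\|d_k\|^2/w_k^2$ grows by at most $16/(9\gamma^2)$ per step. Its initial value is $1/\|g_1\|^2\le1/\gamma^2$. Hence

$$\|d_k\|^2\le\frac{16k\,w_k^2}{9\gamma^2}\le\frac{4k\,s_k^2}{\gamma^2}\qquad(1\le k\le N).\tag{12}$$

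The second condition in (3), together with (H2) and (12), yields

$$(1-\sigma)s_k\le(g_{k+1}-g_k)^Td_k\le L\alpha_k\|d_k\|^2\le\frac{4Lk\,\alpha_ks_k^2}{\gamma^2}.$$

The first condition in (3) now gives

$$f(x_k)-f(x_{k+1})\ge\delta\alpha_ks_k\ge\frac{\delta(1-\sigma)\gamma^2}{4L}\cdot\frac1k.\tag{13}$$

Summing over $k\le N$ and using $\sum_{k\le N}1/k\ge\ln(N+1)$ proves (9). If the method never stops, the numbers $\|g_k\|$ are all positive and have infimum zero by (9), so their lower limit is zero. $\square$

*Remark 2.* For LMYCD1, Theorem 1 remains true when the second condition in (3) is weakened to the standard Wolfe condition $g_{k+1}^Td_k\ge\sigma g_k^Td_k$. The proof after (10) uses only this weaker condition, so it suffices to check that $s_k>0$ and $|\beta_k|s_{k-1}\le s_k$.

For $-\sigma\le r_k<1$, relation (7) holds unchanged. For $r_k\ge1$, the equality in (7) and formula (6) give

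$$s_k=\frac{r_k^2+1}{r_k+1}\|g_k\|^2>\frac{r_k-1}{r_k+1}\|g_k\|^2=|\beta_k|s_{k-1}.$$

## 4. Comparison with Earlier Proofs

Several ingredients above are classical. The induction in Lemma 2 has the form of Al-Baali's [5]. Inequality (11) is a geometric form of the estimate that Dai and Yuan [3] obtain by completing a square. The passage from (12) to (13) is the computation behind the Zoutendijk condition [10]. The savings are as follows.

1. **The first method.** In [4], sufficient descent and the bound $\beta_k\le s_k/s_{k-1}$ occupy two lemmas. Each is split into three cases according to the sign of $g_k^Td_{k-1}$. Identity (7) replaces both lemmas in the convergence proof.

2. **The second method.** The proof in [4] replaces the factor $1-|r_k|$ by $1$, as does a reduction to [7]. This is the source of the restriction $\sigma<1/2$. Keeping the factor gives the one-line induction (8), whose constants do not depend on $\sigma$.

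3. **The common part.** Both [4] and the route through [6, 7] require two convergence proofs. The FR-type proof also needs a separate estimate of the cross term $\beta_kg_k^Td_{k-1}$ in $\|d_k\|^2$. Here (11) serves both methods and has no cross term.

4. **The weighted criterion.** In the scalar case, [9, Theorem 4.3] assumes $0\le\beta_k\le w_k/w_{k-1}$, $w_k\ge a\|g_k\|^2$, and $s_k\ge bw_k$ for constants $a,b>0$. Its proof is designed for the more general vector setting. It bounds the cross term by the decrease of the objective and then controls an infinite product. The upper bound $s_k\le\frac43w_k$ in (10) makes both steps unnecessary for the present methods.

## 5. Conclusion

Both convergence theorems of Liu, Ma, and Yin follow from the identities in (7) and (8) and one shared estimate of the search directions. Under (H1), (H2), and the strong Wolfe line search, the argument needs no bounded level set, allows every $0<\delta<\sigma<1$ for LMYCD2, and gives the explicit bound (9). We do not claim that this rate is sharp.
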